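\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\I}{\mathbb I}
\newcommand{\REP}{\mathrm{LREP}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}
\newcommand{\done}{\hfill$\Box$\medskip}

\title{On the undecidability of instability and degeneracy in point process, network and deep Boltzmann models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ruelle's stability condition determines whether a system of interacting points defines a proper probability model, and it is the origin of the notions of instability used for networks and Boltzmann machines. We show that no algorithm can test it. This holds in every dimension, including dimension one, for isotropic pair potentials of finite range that are step functions with rational data. More precisely, consider the largest multiple of an attractive term that can be added to such a potential without destroying stability. The nonnegative numbers arising in this way are exactly the upper semicomputable ones. Hence, in one fixed one-parameter family, every sound algorithmic criterion misses a whole interval of stable models. Superstability is also undecidable. The obstruction lies on the boundary of the stable region: an algorithm does classify every such potential that is either superstable or unstable. For discrete data, we show that instability in the sense of Kaplan, Nordman and Vardeman is undecidable for weight-tied deep Boltzmann machines of growing depth, and we deduce from a theorem of Hatami and Norine that degeneracy is undecidable for exponential random graph models with general homomorphism counts.

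\medskip\noindent\emph{Keywords:} Instability, Degeneracy, Pair Potentials, Copositivity, Undecidability
\end{abstract}

\section{Introduction}

A model for dependent data is usually specified through its interactions, and one must then find out whether the specification is usable. For point processes the basic requirement is the stability condition of Ruelle (1969). Its failure is not always evident: the clustering model of Strauss (1975) was shown by Kelly \& Ripley (1976) to have an infinite normalizing constant. Schweinberger (2011) transferred the concept to discrete exponential families and linked it to the degeneracy of network models described by Handcock (2003). Kaplan, Nordman \& Vardeman (2016) extended it to general positive models on finite product spaces, including deep learning models, and gave checks on the parameters for several classes. Behind all of this work is the wish for a test that reads a specification and reports whether the model is stable. We show that there is no such test, already in Ruelle's original setting.

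To fix the framework, a \emph{potential} is a bounded Borel function $\phi:[0,\infty)\to\R$ that vanishes beyond a finite range. It gives points $x_1,\dots,x_n\in\R^d$, not necessarily distinct, the energy
\[
U_\phi(x_1,\dots,x_n)=\sum_{i<j}\phi(|x_i-x_j|).
\]
It is \emph{stable} in $\R^d$ if $U_\phi\ge -Bn$ for some constant $B$ and all configurations. It is \emph{superstable} if $\phi-\delta\,\I_{[0,\rho)}$ is stable for some $\delta,\rho>0$ (cf.\ Ruelle, 1970). The standard sufficient condition for stability is that $\phi$ be a nonnegative function plus a positive definite one (Fisher \& Ruelle, 1966). This condition is not necessary in general (Lenard \& Sherman, 1970; Baumgartner, 2008). The finite analogue of stability, copositivity of a matrix, is coNP-complete (Murty \& Kabadi, 1987) and in particular decidable.

Section \ref{s:ex} describes the model classes. Section \ref{s:main} characterizes the numbers that occur as stability thresholds, derives undecidability, and identifies what remains decidable. Section \ref{s:ill} treats discrete models, and Section \ref{s:cons} draws statistical consequences. All proofs are in the appendices.

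Several earlier results are related in spirit. Hochman \& Meyerovitch (2010) found the same class of numbers as the entropies of multidimensional shifts of finite type. For quantum spin lattices, Cubitt, P\'erez-Garc\'ia \& Wolf (2015) proved the spectral gap undecidable, and Purcell, Li \& Cubitt (2024) obtained an uncomputable transition point. Dynamical notions of stability are undecidable for saturated linear systems (Blondel et al., 2001) and for signed Hawkes processes (Baeumer \& Kresin, 2026), and we borrow from the dynamical literature the simulation of machines by piecewise linear recursions. Our setting has one kind of particle, no lattice and no time, and the interaction sees only distances. Both the computation and the geometry that carries it must therefore be forced by the potential. To our knowledge, the decidability of Ruelle stability had not been settled.

\section{Examples}\label{s:ex}

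Each model below is specified by finitely many rational numbers and finite graphs, so it can be given to an algorithm.

\subsection{Pair Interaction Point Processes}

On a cube $\Lambda\subset\R^d$, the point process with potential $\phi$ has density proportional to $\exp(-U_\phi)$ with respect to a unit Poisson process. It exists when
\[
Z_\Lambda(\phi)=\sum_{n\ge0}\frac1{n!}\int_{\Lambda^n}\exp[-U_\phi(x_1,\dots,x_n)]\,dx_1\cdots dx_n
\]
is finite, which stability guarantees for all $\Lambda$. A \emph{rational step potential} has rational breakpoints $0=r_0<\dots<r_\ell$, takes a constant rational value on each $[r_{i-1},r_i)$, and vanishes on $[r_\ell,\infty)$. These potentials define the multiscale versions of the Strauss process (M{\o}ller \& Waagepetersen, 2004), whose sufficient statistics count the pairs of points in each distance class.

\subsection{Exponential Random Graph Models}

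For a simple graph $G$ on $n$ nodes, with $N=\binom n2$ edge variables, let $\hom(F,G)$ count the adjacency-preserving maps from a graph $F$ to $G$. Given graphs $F_1,\dots,F_k$, possibly with isolated nodes, and rational parameters not depending on $n$, set
\begin{equation}\label{e:ergm}
P_n(G)\propto\exp\Big[\sum_{i=1}^k\theta_i\hom(F_i,G)\Big].
\end{equation}
The familiar model with edges, 2-stars and triangles has this form after a linear change of parameters.

\subsection{Tied Deep Boltzmann Machines}

Let $x\in\{0,1\}^N$ be visible. There are $D=\lceil\log N\rceil$ hidden layers, and layer $t$ consists of $N$ groups $h_1^t,\dots,h_N^t$ with a fixed number of binary units each. Bars denote averages over $1,\dots,N$. A \emph{tied deep Boltzmann machine} is specified by three functions $V,W_1,W_2$, each affine in either of its two arguments and with rational coefficients, through
\begin{equation}\label{e:dbm}
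\begin{gathered}
P_N(x)\propto\sum_h\exp[-N^2H(x,h)],\\
H=V(\bar x,\bar h^1)+\sum_{t=1}^{D-1}\Big[\frac1N\sum_{i=1}^NW_1(h_i^t,h_i^{t+1})+W_2(\bar h^t,\bar h^{t+1})\Big].
\end{gathered}
\end{equation}
Only adjacent layers interact, so this is a deep Boltzmann machine in the sense of Salakhutdinov \& Hinton (2009). Following Kaplan et al.\ (2016), put $\REP_N=\log[\max_xP_N(x)/\min_xP_N(x)]$. The sequence is \emph{S-unstable} if $\REP_N/N\to\infty$ and \emph{S-stable} if $\REP_N/N$ is bounded.

\section{Main Results on Model Instability}\label{s:main}

We first describe where stability can break down as attraction is increased. We then turn to superstability and to the construction behind both results.

\subsection{A Characterization of Stability Thresholds}

\begin{definition}[Stability threshold]
Let $\phi$ be stable in $\R^d$, and let $\psi\ge0$ be a nonzero potential. Their \emph{threshold} is $\gamma=\sup\{\theta:\phi-\theta\psi\text{ is stable in }\R^d\}$.
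\end{definition}

By Lemma \ref{l:crit}(i), $\gamma$ is finite and $\phi-\theta\psi$ is stable exactly when $\theta\le\gamma$. A real number is \emph{upper semicomputable} if an algorithm can list all rationals above it. It is \emph{computable} if the rationals below it can also be listed. If $\mathcal H\subset\{1,2,\dots\}$ is the halting set, then $1-\sum_{m\in\mathcal H}4^{-m}$ is upper semicomputable but not computable.

\begin{theorem}\label{t:main}
Let $d\ge1$ and $\gamma\ge0$. Then $\gamma$ is the threshold in $\R^d$ of two rational step potentials $\phi,\psi$ if and only if $\gamma$ is upper semicomputable. In that case, $\phi,\psi$ can be chosen so that for every $\theta>\gamma$ we have $Z_\Lambda(\phi-\theta\psi)=\infty$ on all sufficiently large cubes. The same $\gamma$ is also the threshold of two infinitely differentiable potentials.
\end{theorem}

Instability is always witnessed by a finite configuration, so a threshold can always be approached from above. The theorem says that this is the only constraint.

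\begin{corollary}\label{c:main}
For each $d\ge1$ there are fixed rational step potentials $\phi,\psi$, with threshold $\gamma$, such that the following hold.
\begin{enumerate}[(i)]
\item No algorithm decides, given $\theta\in\Q$, whether $\phi-\theta\psi$ is stable. The same is true of the question whether $Z_\Lambda(\phi-\theta\psi)$ is finite for all cubes.
\item If an algorithm accepts $\theta\in\Q$ only when $\phi-\theta\psi$ is stable, then for some $\epsilon>0$ it accepts no $\theta\in(\gamma-\epsilon,\gamma]$. The algorithm need not halt on the inputs it does not accept.
\item No computable function $\ell:\Q\to\mathbb N$ satisfies $Z_{[0,\ell(\theta)]^d}(\phi-\theta\psi)=\infty$ for all rational $\theta>\gamma$.
\end{enumerate}
\end{corollary}

Part (ii) applies to the algorithm that searches through all proofs in a sound, effectively axiomatized theory. Thus there is an interval of parameters on which every model is stable, while the theory proves this for no rational parameter.

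\subsection{Superstability and the Decidable Cases}

Many results on Gibbs processes assume superstability. Passing to this stronger condition does not restore decidability.

\begin{theorem}\label{t:super}
For each $d\ge1$, no algorithm decides whether a rational step potential is superstable in $\R^d$. This remains true for one fixed set of breakpoints.
\end{theorem}

Call a potential \emph{marginal} if it is stable but not superstable. The next result shows that marginal potentials cause both undecidability results.

\begin{proposition}\label{p:pos}
For each $d\ge1$, there is an algorithm that halts on every rational step potential that is not marginal, and correctly reports it as superstable or unstable. In particular, the threshold of rational step potentials $\phi,\psi$ is computable whenever $\phi$ is superstable.
\end{proposition}

The potential $\phi$ of Corollary \ref{c:main} is therefore necessarily marginal. By Theorem \ref{t:super}, the running time of the algorithm, on the inputs where it halts, has no computable bound.

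\subsection{A Transfer Principle}

A \emph{periodic form} with period $k$ and bandwidth $w$ consists of a symmetric matrix $A=(A_{nn'})_{n,n'\in\Z}$ and a set of \emph{excluded pairs} $\{n,n'\}$ with $1\le|n-n'|\le w$. Both are invariant under shifts by $k$, and $A_{nn'}=0$ when $|n-n'|>w$. A sequence $v=(v_n)$ is \emph{admissible} if it is nonnegative, has finite support, and satisfies $v_nv_{n'}=0$ for all excluded pairs. The form is \emph{nonnegative} if $v^TAv\ge0$ for all admissible $v$. It is \emph{coercive} if $A-\delta I$ is nonnegative for some $\delta>0$.

\begin{proposition}\label{p:emb}
Fix $d\ge1$, a period, a bandwidth, the excluded pairs, and a bound $B$ on the absolute entries of $A$. There is an affine map $A\mapsto\phi_A$ into potentials, nondecreasing in each entry of $A$, such that
\begin{enumerate}[(i)]
\item $\phi_A$ is stable in $\R^d$ if $A$ is nonnegative, and otherwise $Z_\Lambda(\phi_A)=\infty$ for all large cubes;
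\item $\phi_A$ is superstable in $\R^d$ if and only if $A$ is coercive.
\end{enumerate}
The $\phi_A$ may be taken to be step functions with fixed rational breakpoints, the values being affine in $A$ with rational coefficients. Alternatively, they may be taken infinitely differentiable.
\end{proposition}

In the application, $v_n$ is the number of particles piled at the $n$th site of a line. These numbers are unbounded, so their ratios can store the counters of a machine. This is why one dimension suffices.

\section{Illustrations with Discrete Models}\label{s:ill}

\subsection{Counts on the Integers}

A stationary quadratic interaction between counts on $\Z$ is a banded Toeplitz form. Its nonnegativity on all real sequences amounts to nonnegativity of a trigonometric polynomial, which is decidable. Restricting to nonnegative sequences changes the answer.

\begin{corollary}\label{c:toe}
There is an integer $w$ for which no algorithm decides, given $a_0,\dots,a_w\in\Q$, whether $\sum_{|i-j|\le w}a_{|i-j|}v_iv_j\ge0$ for all finitely supported $v:\Z\to[0,\infty)$.
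\end{corollary}

\subsection{Deep Boltzmann Machines}

The same simulation of machines applies to the notion of Kaplan et al.\ (2016).

\begin{theorem}\label{t:dbm}
No algorithm decides whether a tied deep Boltzmann machine \eqref{e:dbm} is S-unstable. This remains true under the promise that either the model is S-stable, or else $\liminf\REP_N/N^2>0$ and $\bar x\to0$ in probability.
\end{theorem}

In the proof, the weights attached to the visible units depend only on the size of the hidden groups. Which alternative occurs is determined by the deeper layers.

\subsection{Random Graph Models}

For networks the practical concern is degeneracy, such as concentration on nearly empty graphs. The next result is derived from the undecidability theorem of Hatami \& Norine (2011), using the variational view of these models developed by Chatterjee \& Diaconis (2013).

\begin{theorem}\label{t:ergm}
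Fix a rational $\delta\in(0,1/4)$. No algorithm distinguishes the following two alternatives for models \eqref{e:ergm}, even when one of them is promised to hold:
\begin{enumerate}[(i)]
\item the entropy of $P_n$ is $(1-o(1))N\log2$, asymptotically the largest possible;
\item with probability tending to one, the edge density $\hom(K_2,G)/n^2$ is below $\delta$.
\end{enumerate}
\end{theorem}

\section{Statistical Consequences}\label{s:cons}

A common remedy for instability, proposed for Boltzmann machines by Kaplan et al.\ (2016), is to confine estimation or a prior to a region known to be stable. For step potentials, Corollary \ref{c:main}(ii) shows that no effectively verifiable region can be exact. In one fixed exponential family, any such region omits an interval of valid parameters. Checking the model on windows of moderate size is not conclusive either, since by part (iii) the first window on which it fails to exist may be uncomputably large.

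Proposition \ref{p:pos} indicates what can be done. Every superstable step potential has a finite certificate, and adding an arbitrarily small repulsion near zero makes any stable potential superstable. A modeller who accepts that change can always obtain a certificate, although we give no efficient way to find it.

\section{Concluding Remarks}

Stability thresholds of rational step potentials are exactly the nonnegative upper semicomputable numbers, in every dimension. Our examples use very many steps, and their breakpoints come from a compactness argument. They say nothing about potentials with only a few steps, and it would be interesting to know how few suffice. Likewise, Theorem \ref{t:dbm} uses growing depth, and Theorem \ref{t:ergm} uses large graphs $F_i$.

\appendix

\section{From periodic forms to potentials}

For a finitely supported nonnegative measure $\mu$ on $\R^d$, write $E_\phi(\mu)=\sum_{x,x'}\phi(|x-x'|)\mu(x)\mu(x')$, with the diagonal included. Part (i) of the next lemma is classical (Ruelle, 1969, Section 3.2), and part (ii) is the argument of Motzkin \& Straus (1965).

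\begin{lemma}\label{l:crit}
(i) A potential $\phi$ is stable if and only if $E_\phi(\mu)\ge0$ for all $\mu$.

(ii) If $E_\phi(\mu)<0$, then some $\mu'$ supported within the support of $\mu$ has $E_\phi(\mu')<0$ and satisfies $\phi(|x-x'|)<\phi(0)$ for all distinct support points $x,x'$.
\end{lemma}

\begin{proof}
(i) The counting measure of $n$ points has $E_\phi=2U_\phi+n\phi(0)$, which gives sufficiency. If $E_\phi(\mu)<0$, we may take $\mu$ to have integer masses. The configuration $s\mu$ then has $O(s)$ points and $U_\phi=s^2E_\phi(\mu)/2+O(s)$, so $\phi$ is unstable.

(ii) Take $\mu'$ of negative energy with minimal support inside that of $\mu$. If $\phi(|x-x'|)\ge\phi(0)$ for two support points, the energy is concave along transfers of mass between them. Moving all their mass to one of the two then does not increase the energy, contradicting minimality.
\end{proof}

Let $R$ and $K>2R$ be positive integers. Choose \emph{sites} $y_n\in\R$, $n\in\Z$, with
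\[
|y_n-n|<1/10,\qquad y_{n+K}=y_n+K,\qquad y_0,\dots,y_{K-1}\text{ algebraically independent over }\Q .
\]
A \emph{marked distance} is a number $y_{n'}-y_n$ with $1\le n'-n\le R$. By independence, it determines the pair $(n,n')$ up to a common shift by a multiple of $K$. We call $n,n'$ modulo $K$ its \emph{residues}; they are distinct. The next lemma is akin to the reconstruction of generic configurations from unlabelled distances (Boutin \& Kemper, 2004). Here distances may be repeated, and it is essential that
\[
L=d+2+[d(d+1)]^{2(d+1)}
\]
does not depend on $R$ or $K$.

\begin{lemma}\label{l:rigid}
Let $X\subset\R^d$ be a finite set of at least $L$ points, all of whose mutual distances are marked. Then there is an injection $n:X\to\Z$ with $|x-x'|=|y_{n(x)}-y_{n(x')}|$ and $|n(x)-n(x')|\le R$ for all $x,x'\in X$. The distances determine each $n(x)$ modulo $K$.
\end{lemma}

\begin{proof}
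We first show that $X$ is collinear. Let $b_0,\dots,b_p\in X$ be an affine basis of its span, so $p\le d$. Call a residue \emph{old} if it belongs to a distance between basis points. There are at most $d(d+1)$ old residues, and so at most $[d(d+1)]^2$ marked distances with two old residues. A point of $X$ is determined by its distances to the basis. By the choice of $L$, some $x\in X$ outside the basis has a distance to a basis point involving a residue $a\in\{0,\dots,K-1\}$ that is not old.

Take $b_0=0$. The Gram determinant of $b_1,\dots,b_p,x$ vanishes. Expressed through squared distances, it is a rational polynomial in $y_0,\dots,y_{K-1}$, so it vanishes identically. Replace $y_a$ by a real variable $s$ and keep the other values. The distances within the basis do not change. Each $|x-b_j|^2$ becomes a function $D_j(s)$ that is either constant or of the form $(s-c_j)^2$, and the second case occurs at least once.

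Define $x(s)$ in the span of the basis by $2x(s)\cdot b_j=D_0(s)+|b_j|^2-D_j(s)$ for $1\le j\le p$. The determinant equals $D_0(s)-|x(s)|^2$ times the positive Gram determinant of $b_1,\dots,b_p$. Hence $|x(s)-b_j|^2=D_j(s)$ for all $j$ and $s$. Letting $s\to\infty$ shows that no $D_j$ is constant. Taking $s=c_i$ gives $x(s)=b_i$, and therefore $|b_i-b_j|=|c_i-c_j|$. The basis is thus isometric to a subset of a line, and $p=1$.

Identify the line with $\R$ and fix $x_0\in X$. Each nonzero $x-x_0$ has the form $y_{n'}-y_n$ with $1\le|n'-n|\le R$. Call the residue of $n'$ its head and that of $n$ its tail. The difference of two of these numbers has the same form, so by independence they share either their head or their tail, but not both. If two share their tail, then all do, since a third cannot share both of their heads. Otherwise all share their head, and we reflect the line. In either case we can write $x-x_0=y_{n(x)}-y_{n_0}$ with a common $n_0=n(x_0)$. Marked distances are below $R+1/5$, which gives $|n(x)-n(x')|\le R$. Finally, $n(x)$ modulo $K$ is the only residue common to the distances from $x$ to two other points.
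\end{proof}

\pf{Proposition \ref{p:emb}}
\emph{Step 1: weakening the interactions.} Take an integer $M$ with $(B+1)/(M-1)\le1/(2L)$. Replace each index $n$ by $M$ consecutive indices $(n,i)$. Exclude $\{(n,i),(n',j)\}$ whenever $\{n,n'\}$ is excluded. Let $A'$ have unit diagonal and
\[
A'_{(n,i),(n,j)}=\frac{A_{nn}-1}{M-1}\quad(i\ne j),\qquad A'_{(n,i),(n',j)}=\frac{A_{nn'}}M\quad(n\ne n').
\]
A nonnegative $v$ is admissible exactly when its sequence $\bar v$ of block averages is, and
\[
v^TA'v=M\,\bar v^TA\bar v+\sum_n\frac{M-A_{nn}}{M-1}\sum_i(v_{n,i}-\bar v_n)^2 .
\]
So $A'$ is nonnegative, or coercive, exactly when $A$ is. The map $A\mapsto A'$ is affine and nondecreasing. We may therefore assume that $A$ has unit diagonal and off-diagonal entries of absolute value at most $1/(2L)$. Let $w\ge1$ now denote its bandwidth.

\emph{Step 2: the potential.} Put $R=2L(w+1)$, let $K>2R$ be a multiple of the period, and choose sites as above. The \emph{window} of a marked distance is its open $\eta$-neighbourhood. Choose $\eta<1/10$ so that the windows are disjoint and the following holds: if at most $2L$ points of $\R^d$ have all mutual distances in windows, then the corresponding marked distances are realized exactly by points of $\R^d$. This is possible because the realizable distance matrices of each size form a closed set, and there are only finitely many matrices of marked distances of size at most $2L$.

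Choose $\chi_0$ with values in $[0,1]$, equal to $1$ on $[0,R+1/2)$ and to $0$ on $[R+3/4,\infty)$. For each marked distance $y_{n'}-y_n$, choose $\chi_{nn'}$ with values in $[0,1]$, equal to $1$ near that distance and to $0$ outside its window. These functions may be indicators of half-open rational intervals, or they may be smooth. Define
\[
\phi_A=\chi_0+\sum(A_{nn'}-1)\chi_{nn'},
\]
where the sum is over pairs with $0\le n<K$ and $1\le n'-n\le R$ that are not excluded. Call their windows \emph{allowed}. Then $\phi_A\ge A_{nn'}$ on the allowed window of $(n,n')$, $\phi_A=1$ on the rest of $[0,R+1/2)$, and $\phi_A\ge0$ beyond.

For $0\le\delta\le1/2$ and $0<\rho\le1/2$, put $\phi=\phi_A-\delta\,\I_{[0,\rho)}$. We claim that
\begin{equation}\label{e:claim}
\phi\text{ is stable}\iff A-\delta I\text{ is nonnegative}.
\end{equation}
If $v$ is admissible, then masses $v_n$ placed at the sites $y_n$ of a line in $\R^d$ have energy $E_\phi=v^T(A-\delta I)v$. This proves the forward implication. Moreover, $\phi_A$ is constant near every distance occurring in this configuration, including $0$. If $v^TAv<0$ with $v$ integer valued, we may thus put $sv_n$ points anywhere in a fixed small ball around each site. On a cube containing these balls, this gives $Z_\Lambda(\phi_A)\ge\exp[cs^2-O(s\log s)]$ with $c>0$, for all large $s$. Hence $Z_\Lambda(\phi_A)=\infty$. Parts (i) and (ii) now follow once \eqref{e:claim} is proved.

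\emph{Step 3: local structure.} Assume that $A-\delta I$ is nonnegative. By Lemma \ref{l:crit}, it suffices to prove $E_\phi(\mu)\ge0$ when every distance between distinct support points lies in an allowed window or is at least $R+1/2$. Write $x\sim x'$ if $|x-x'|$ is in the window of a pair with $n'-n\le w$, and then set $a(x,x')=A_{nn'}$. All other pairs of distinct points contribute nonnegative terms. So it is enough to show, for each connected component $X$ of this graph, that
\[
E'=(1-\delta)\sum_{x\in X}\mu(x)^2+\sum_{x\in X}\sum_{x'\sim x}a(x,x')\mu(x)\mu(x')\ge0 .
\]
If $|X|\le L$, this follows from $|a(x,x')|\le1/(2L)$ and $\delta\le1/2$.

Let $|X|>L$. A connected subset with between $L$ and $2L$ points has diameter below $R$, so all its distances lie in allowed windows. By the choice of $\eta$ and Lemma \ref{l:rigid}, it has a \emph{chart}: an injection $n(\cdot)$ into $\Z$ such that $|x-x'|$ lies in the window of the pair $\{n(x),n(x')\}$, which is not excluded. Charts are unique modulo $K$. If two connected $L$-point sets share a point, their union also has a chart. Thus $\ell(x)=n(x)\bmod K$ does not depend on which connected $L$-point set containing $x$ is used.

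\emph{Step 4: unrolling.} In dimension two or more, $X$ may bend and close up into a ring. We therefore pass to the graph with vertex set $\{(x,n):x\in X,\ n\equiv\ell(x)\bmod K\}$, in which $(x,n)$ and $(x',n')$ are adjacent when $x\sim x'$ and $|n-n'|\le w$. Since $K>2w$, each edge $x\sim x'$ lifts to exactly one edge at each $(x,n)$. For that edge $n\ne n'$, the pair $\{n,n'\}$ is not excluded, and $A_{nn'}=a(x,x')$.

Consider three consecutive vertices $(x,n),(x',n'),(x'',n'')$ of a shortest path. Take a chart on a connected $L$-point set containing $x,x',x''$, and shift it by a multiple of $K$ so that it sends $x'$ to $n'$. It then sends $x$ to $n$ and $x''$ to $n''$. If $|n-n''|\le w$, the outer vertices are therefore equal or adjacent, which is impossible on a shortest path. So $|n-n''|>w$, and the two steps have the same sign. It follows that the second coordinate is monotone along shortest paths, and changes by more than $w$ along any shortest path of length at least two.

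Consequently, distinct vertices of one component with $|n-n'|\le w$ are adjacent. Each component thus maps injectively into $\Z$, and its image contains no excluded pair. Give $(x,n)$ mass $\mu(x)$ when $0\le n<JK$, and mass zero otherwise. Each component then defines an admissible sequence $v$, and the values $v^T(A-\delta I)v\ge0$ add up to $JE'+O(1)$. Letting $J\to\infty$ gives $E'\ge0$. \done

\section{From counter machines to periodic forms}\label{a:mach}

A counter machine has finitely many states, including an initial state $q_0$ and a halting state, and finitely many counters with values in $\{0,1,\dots\}$. At each state other than the halting state, it either increments a specified counter or tests one. A test has two transitions: a \emph{zero branch}, taken if the counter is zero, and a decrement, taken otherwise. Every computably enumerable set of tuples of nonnegative integers is the set of inputs on which some such machine halts (Minsky, 1967, Chapter 11).

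Each transition $e$ has a source $\sigma(e)$, a target $\tau(e)$ and a vector $\Delta_e$ that it adds to the counters. Fix $\lambda>0$, and give each transition of the machine the \emph{gain} $\lambda_e=\lambda$. We will add some extra transitions, which may have another gain or lack a source or a target. One of them, \emph{start}, has no source. Apart from an exit from the halting state, no extra transition has a machine state as its source.

At each time $t\in\Z$ we have a vector $v(t)$ of $k$ nonnegative variables: an amplitude $z_e(t)$ for each transition and a value $c_j(t)$ for each counter. The excluded pairs, always within one time, are
\begin{itemize}
\item any two different transitions;
\item a zero branch and the counter it tests;
\item start and any counter.
\end{itemize}
So in an admissible sequence at most one transition is \emph{active}, meaning of positive amplitude, at each time. Define the residual vector $r(t)$ to have one coordinate $r_q(t)$ for each state $q$, and a block $r_c(t)$ for the counters:
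\begin{equation}\label{e:res}
\begin{aligned}
r_q(t)&=\sum_{\sigma(e)=q}z_e(t+1)-\sum_{\tau(e)=q}\lambda_ez_e(t),\\
r_c(t)&=c(t+1)-\lambda\Big[c(t)+\sum_ez_e(t)\Delta_e\Big].
\end{aligned}
\end{equation}
Then $\|r\|^2=\sum_t|r(t)|^2$ is a periodic form in $v$ with period $k$ and bandwidth $2k$. Write $a(t)$ for the amplitude of start, $\|a\|^2=\sum_ta(t)^2$, and $\mathbf e_1$ for the first unit vector in counter space.

A run of the machine gives zero residuals if, at step $t$, the transition taken has amplitude $u\lambda^t$ and $c$ is $u\lambda^t$ times the counter contents. We call this an \emph{exact run}. Small residuals cannot divert the computation.

\begin{lemma}\label{l:track}
Let $v$ be admissible. Suppose that at time $s$ a transition with source $q_0$ has amplitude $u>0$, and that $|c(s)-u\mathbf n|_\infty\le u/2$ for a vector $\mathbf n$ of nonnegative integers. Put $\eta=1/[20(|\mathbf n|_\infty+3)]$. Suppose that the machine, started with counters $\mathbf n$, makes at least $T$ steps, and that
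\[
|r(s+t)|\le u\eta(\lambda/2)^{t+1},\qquad0\le t<T .
\]
Then for each $0\le t\le T$ a transition is active at time $s+t$, and its source is the state of the machine after $t$ steps.
\end{lemma}

\begin{proof}
Divide $v(s+t)$ by $u\lambda^t$. The equations \eqref{e:res} for machine transitions then have gain one and residuals at most $\eta2^{-t-1}$. Let $u_t$ and $c_t$ be the rescaled active amplitude and counter vector, and let $\mathbf n_t$ be the true counter contents. We prove the assertion by induction, together with
\[
|u_t-1|\le\eta(1-2^{-t}),\qquad |c_t-u_t\mathbf n_t|_\infty\le\frac12+\eta\sum_{i<t}2^{-i-1}(|\mathbf n|_\infty+i+2)\le0.55 .
\]
These hold at $t=0$. Suppose they hold at $t<T$. The active transition has the correct source, so it can be wrong only at a test, say of counter $j$. If $n_{t,j}\ge1$, then $c_{t,j}\ge u_t-0.55>0$, and the zero branch is excluded. If $n_{t,j}=0$, a decrement would give $c_{t+1,j}\le0.55-u_t+\eta<0$. Hence the active transition is the correct one.

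The equation for its target shows that a transition with that source is active at the next time, with $|u_{t+1}-u_t|\le\eta2^{-t-1}$. Finally, $c_{t+1}-u_{t+1}\mathbf n_{t+1}$ is the sum of $c_t-u_t\mathbf n_t$, a residual, and $(u_t-u_{t+1})\mathbf n_{t+1}$. Since $|\mathbf n_{t+1}|_\infty\le|\mathbf n|_\infty+t+1$, the induction is complete.
\end{proof}

\begin{lemma}\label{l:exp}
For each upper semicomputable $\epsilon_*\in(0,10^{-4}]$, there is a system \eqref{e:res} with integer coefficients such that $\|r\|^2-\epsilon\|a\|^2$ is nonnegative exactly when $\epsilon\le\epsilon_*$.
\end{lemma}

\begin{proof}
Define $\beta\in(0,1)$ by $15\beta^2/(1+\beta^2)=\epsilon_*$. Then $\beta$ is upper semicomputable, so the set of pairs of nonnegative integers with $n_2>\beta n_1+1$ is computably enumerable. Take a machine that halts exactly when its first two counters initially form such a pair. Let it begin by emptying all other counters, and let it empty every counter before halting.

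Put $\lambda=4$, and add a state $q_*$ and four transitions. Start has target $q_*$ and $\Delta=\mathbf e_1$. \emph{Wait} goes from $q_*$ to $q_*$, and \emph{launch} goes from $q_*$ to $q_0$. These three have gain $2$. \emph{Exit} has the halting state as its source and has no target. Wait, launch and exit have $\Delta=0$.

\emph{Lower bound.} Let $v$ be admissible. Suppose start is active at some time, and let $t'\le\infty$ be the next such time. We show that the squared residuals from the first time up to, but not including, $t'$ add up to at least $\epsilon_*$ times the squared amplitude of this start. Summing over these disjoint time intervals then gives $\|r\|^2\ge\epsilon_*\|a\|^2$.

After a shift and a rescaling, $a(0)=1$. Suppose that $\sum_{0\le t<t'}|r(t)|^2<\epsilon_*$, so each of these residuals is below $1/100$. By induction, wait or launch is active at times $t=1,2,\dots$, with amplitude within $2^t/100$ of $2^t$, until launch occurs. It must occur, because $v$ has finite support. Thus, at some time $s$ with $2\le s<t'$, a transition with source $q_0$ is active with amplitude $u\ge0.99\cdot2^s$. Since $c(0)=0$,
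\begin{equation}\label{e:steer}
4^{-s}c(s)=\mathbf e_1+\sum_{t=0}^{s-1}4^{-t-1}r_c(t).
\end{equation}
Let $\mathbf n$ be $c(s)/u$ rounded to nearest integers. By \eqref{e:steer}, $|\mathbf n|_\infty+3\le2^{s+1}$. The residual bound required in Lemma \ref{l:track} therefore exceeds $1/100$, and it holds at all times from $s$ up to, but not including, $t'$.

If the machine ran forever on $\mathbf n$, the lemma would give an active transition with a source at time $t'$, or an infinite support if $t'=\infty$. Both are impossible. Hence $n_2>\beta n_1+1$, and so $c_2(s)\ge\beta c_1(s)$. The half-space $\{c_2\ge\beta c_1\}$ has squared distance $\beta^2/(1+\beta^2)$ from $\mathbf e_1$. By \eqref{e:steer}, Cauchy--Schwarz and $\sum_{t\ge0}16^{-t-1}=1/15$,
\[
\sum_{t=0}^{s-1}|r_c(t)|^2\ge\frac{15\beta^2}{1+\beta^2}=\epsilon_*,
\]
a contradiction.

\emph{Upper bound.} For large $s$, choose a halting input $\mathbf n=(n_1,n_2,0,\dots,0)$ such that $2^{-s}(n_1,n_2)\to(1,\beta)/(1+\beta^2)$ as $s\to\infty$. Use start at time $0$, then wait, and launch at time $s-1$, with amplitudes $2^t$. Define the counters through
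\[
r_c(t)=4^{-t-1}\frac{2^{-s}\mathbf n-\mathbf e_1}{\sum_{i=0}^{s-1}16^{-i-1}},\qquad0\le t<s .
\]
For $1\le t\le s$, the vector $4^{-t}c(t)$ lies on the segment from $\mathbf e_1$ to $2^{-s}\mathbf n$, so it is nonnegative, and $c(s)=2^s\mathbf n$. Continue with the exact run of initial amplitude $2^s$, followed by exit. The resulting sequence is admissible, all other residuals vanish, and $\|a\|=1$. As $s\to\infty$, $\|r\|^2\to15\beta^2/(1+\beta^2)=\epsilon_*$.
\end{proof}

We also need the \emph{contracting system} of a machine with input $m$. Here $\lambda$ and all gains equal $1/2$. The only extra transition is start, with target $q_0$ and $\Delta=m\mathbf e_1$. In particular, no transition has the halting state as its source. Put $\omega(t)=|c(t)|_1+2\sum_{e\ne\text{start}}z_e(t)$. Summing the equations \eqref{e:res} gives, for any nonnegative sequence,
\begin{equation}\label{e:contr}
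\omega(t+1)\le\tfrac34\,\omega(t)+(m+1)a(t)+2|r(t)|_1 .
\end{equation}

\begin{lemma}\label{l:con}
For the contracting system, $\|r\|^2$ is coercive if and only if the machine halts on input $m\mathbf e_1$.
\end{lemma}

\begin{proof}
If the machine does not halt, follow a start of amplitude one by the exact run, and cut it off at time $T$. Then $\|v\|\ge1$ and $\|r\|=O((m+T)2^{-T})$, so the form is not coercive.

Suppose the machine halts after $T$ steps, and let $v$ be admissible with $a(0)=1$. If $r(0),\dots,r(T)$ were small enough, Lemma \ref{l:track} would apply with $s=1$ and $\mathbf n=m\mathbf e_1$. It would give a transition whose source is the halting state, and there is none. By scaling and shifting, $a(t)^2\le C\sum_{i=0}^T|r(t+i)|^2$ for all $t$, with $C$ independent of $v$. Hence $\|a\|=O(\|r\|)$. Taking $\ell^2$ norms in \eqref{e:contr} now gives $\|v\|=O(\|r\|)$.
\end{proof}

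\section{Proofs of the remaining results}

We use the decidability of the first-order theory of the real field (Tarski, 1951). For a rational step potential, it decides whether some measure with a given number of atoms has negative energy. So the unstable rational step potentials can be listed. Within a given rational cube, Lemma \ref{l:crit}(ii) lets us assume that the atoms are at least $r_1$ apart, which bounds their number. So it is decidable whether a given cube supports a measure of negative energy.

\pf{Theorem \ref{t:main}}
The rationals above a threshold are those $\theta$ for which $\phi-\theta\psi$ is unstable, and these can be listed. Conversely, let $\gamma$ be upper semicomputable. If $\gamma=0$, take $\phi=0$ and any $\psi\ge0$ equal to one near zero. Otherwise, choose a rational $\kappa>0$ with $\epsilon_*=\kappa\gamma\le10^{-4}$. Apply Proposition \ref{p:emb} to the forms $\|r\|^2-\epsilon\|a\|^2$, $0\le\epsilon\le1$, of Lemma \ref{l:exp}. With $\epsilon=\kappa\theta$, the resulting potentials have the form $\phi-\theta\psi$ with $\psi\ge0$. They are stable for $0\le\theta\le\gamma$, and have $Z_\Lambda=\infty$ on large cubes for $\gamma<\theta\le1/\kappa$. The other values of $\theta$ follow by monotonicity. \done

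\pf{Corollary \ref{c:main}}
Take $\gamma$ in Theorem \ref{t:main} that is not computable. If the values accepted by an algorithm as in (ii) had supremum $\gamma$, we could list the rationals below $\gamma$, and $\gamma$ would be computable. This proves (ii), which implies (i).

If a cube supports no measure of negative energy, then $U\ge-O(n)$ there and the normalizing constant is finite. A function $\ell$ as in (iii) would therefore reduce stability to the decidable question whether $[0,\ell(\theta)]^d$ supports such a measure, contradicting (i). \done

\pf{Theorem \ref{t:super}}
Fix a machine for which halting on input $m\mathbf e_1$ is undecidable. In its contracting system, use $(m+1)a(t)$ as a variable in place of $a(t)$. This preserves admissibility and coercivity. It yields rational forms $A_m$ with entries bounded uniformly in $m$, and with the same period, bandwidth and excluded pairs. One map from Proposition \ref{p:emb} thus serves for all $m$. That map is given by finitely many rationals, so $\phi_{A_m}$ is computable from $m$. By Lemma \ref{l:con}, $\phi_{A_m}$ is superstable exactly when the machine halts. \done

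\pf{Proposition \ref{p:pos}}
It suffices to list the superstable potentials, since the two listings can be run in parallel. Let $\phi$ have first breakpoint $r_1$ and range $r_\ell$, and write $\iota_\rho=\I_{[0,\rho)}$. Partition $\R^d$ into equal cubes of diameter below $\rho$. Applying $2st\le s^2+t^2$ to their masses gives
\begin{equation}\label{e:cmp}
E_{\iota_{r_\ell}}(\mu)\le C_\rho\,E_{\iota_\rho}(\mu)
\end{equation}
for all $\mu$, with $C_\rho$ computable for rational $\rho$. For $j=1,2,\dots$, test whether $\phi_j=\phi-\iota_{r_1}/j$ has nonnegative energy on all measures in a cube of side $j^2$. If $\phi$ is superstable, \eqref{e:cmp} shows that the test succeeds for all large $j$.

Conversely, suppose that the test succeeds. Restrict any $\mu$ to a translate of the cube and integrate over translations. This shows that the kernel $\phi_j(|x|)\prod_i(1-|x_i|/j^2)_+$ gives $\mu$ nonnegative energy. That kernel differs from $\phi_j(|x|)$ by at most $(\|\phi\|_\infty+1)\,d\,r_\ell\,j^{-2}\iota_{r_\ell}(|x|)$. By \eqref{e:cmp}, $E_\phi\ge(1/j-C/j^2)E_{\iota_{r_1}}$ with a computable $C$. Success at any $j>C$ therefore certifies superstability.

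For the last assertion, let $\phi$ be superstable and $0\le\theta<\gamma$. Then $\phi-\theta\psi$ is a convex combination of $\phi$, with positive weight, and the stable potential $\phi-\gamma\psi$. It is therefore superstable, and the rationals below $\gamma$ can be listed. \done

\pf{Corollary \ref{c:toe}}
Take $d=1$ and $\phi,\psi$ as constructed for Corollary \ref{c:main}. Choose an integer $q$ so large that rounding the sites $y_n$ to $q^{-1}\Z$ leaves $\phi$ and $\psi$ unchanged on the distances of all pairs that are not excluded. This is possible because only finitely many of these distances are within range, and both functions are constant near each. Put $a_j=(\phi-\theta\psi)(j/q)$. If $\theta\le\gamma$, the Toeplitz form is nonnegative by Lemma \ref{l:crit}(i). If $\theta>\gamma$, an admissible configuration on the sites has negative energy, and rounding preserves that energy. \done

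\pf{Theorem \ref{t:dbm}}
It is undecidable whether a given machine halts when started with empty counters. We may assume that its first transition is an increment; let $v_*\in\R^k$ be the unit vector of that transition. Take the contracting system without start. Define a quadratic form $\Gamma$ on $\R^{2k}$ by
\[
\Gamma(v(t),v(t+1))=|r(t)|^2+\sum_{\{i,j\}\text{ excluded}}v_i(t)v_j(t),
\]
and let $\tilde\Gamma$ be the associated symmetric bilinear form.

Give each hidden group three blocks, $h_i^t=(h_i^{t,-},h_i^{t,0},h_i^{t,+})\in\{0,1\}^{3k}$, and put $v(t)=\bar h^{t,0}$. Let $W_1$ be $\kappa$ times the Hamming distance between $(h_i^{t,0},h_i^{t,+})$ and $(h_i^{t+1,-},h_i^{t+1,0})$, and let $m_t$ be the average of this distance over $i$. Put
\[
W_2=\tilde\Gamma\big((\bar h^{t,0},\bar h^{t,+}),(\bar h^{t+1,-},\bar h^{t+1,0})\big),\qquad V=\bar x\,|v(1)-v_*|_1 .
\]
On their domains, all three functions are affine in each argument. We have $|W_2-\Gamma(v(t),v(t+1))|\le C_0m_t$ for a computable integer $C_0$. With $\kappa=C_0+1$,
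\begin{equation}\label{e:H}
H(x,h)\ge\bar x\,|v(1)-v_*|_1+\sum_{t=1}^{D-1}\big[\Gamma(v(t),v(t+1))+m_t\big],
\end{equation}
with equality when all $m_t$ vanish. Write $Z(x)=\sum_h\exp[-N^2H(x,h)]$.

Suppose the machine halts after $T$ steps. By Lemma \ref{l:track}, the continuous function $|v(1)-v_*|_1+\sum_{t=1}^{T+1}\Gamma(v(t),v(t+1))$ has no zero on $[0,1]^{k(T+2)}$, so it has a minimum $c>0$. For large $N$, \eqref{e:H} gives $H\ge c\bar x$. Thus $Z(x)\le2^{3kND}\exp(-cN^2\bar x)$, while $h=0$ gives $Z(0)\ge1$. It follows that $\liminf\REP_N/N^2\ge c$ and $\bar x\to0$ in probability.

Suppose the machine does not halt. The exact run with $v(1)=v_*$ stays in $[0,1]^k$. Round it down to multiples of $1/N$ and realize it with all $m_t=0$. Then $H=O(D/N^2)$, so $Z(x)\ge\exp[-O(D)]$ for every $x$.

For an upper bound, the states with $H>N^{-1/2}$ contribute at most $2^{3kND}\exp(-N^{3/2})=o(1)$. In the other states, \eqref{e:H} and \eqref{e:contr} show that each block of layer $t$ has a fraction at most $p_t=C[(3/4)^t+N^{-1/4}]$ of ones, apart from the two uncoupled blocks $h^{1,-}$ and $h^{D,+}$. There are at most $\exp[O(N\sqrt p)]$ binary strings of length $kN$ with a fraction at most $p$ of ones. Since $\sum_{t\le D}\sqrt{p_t}=O(1)$, we get $Z(x)\le\exp[O(N)]$. Hence $\REP_N=O(N)$. \done

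\pf{Theorem \ref{t:ergm}}
Write $t(F,G)=\hom(F,G)/n^{|V(F)|}$. This density extends to graphons $W$, and every graphon is a limit of graphs on $n=1,2,\dots$ nodes (Lov\'asz, 2012). Hatami \& Norine (2011) proved that no algorithm decides, given graphs $F_i$ and integers $a_i$, whether
\begin{equation}\label{e:HN}
\sum_ia_i\,t(F_i,G)\ge0\quad\text{for all graphs }G .
\end{equation}
By adding isolated nodes, assume that all $F_i$ have $p$ nodes. Let $F_i^+$ be $F_i$ with a pendant edge attached to every node, and let $S$ be the path with two edges. Set
\[
f(G)=\sum_ia_i\hom(F_i^+,G),\qquad g(G)=2\hom(K_3,G)-\hom(S,G).
\]
Choose $j$ with $(1+\delta/2)^j\ge2^{p+4}$, and let $P_n(G)\propto\exp T(G)$, where
\[
T(G)=-f(G)\,g(G)^2\,[n^2-\hom(K_2,G)]^j .
\]
Homomorphism counts multiply under disjoint unions of the $F$'s, so this model has the form \eqref{e:ergm}. Moreover $T(G)=n^{2p+6+2j}\hat T(G)$, where $\hat T=-\hat f\hat g^2[1-t(K_2,\cdot)]^j$ and $\hat f,\hat g$ use densities in place of counts.

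Suppose \eqref{e:HN} holds. Replace each node of $G$ by as many nonadjacent copies as its degree, obtaining $G'$. Then $\hom(F_i^+,G)=\hom(F_i,G')$, so $f\ge0$ and $T\le0$. The entropy of $P_n$ is therefore at least the logarithm of the normalizing constant, and so at least $\log\#\{G:g(G)=0\}$.

The statistic $g$ is even and additive over components, with $g(K_b)=b(b-1)(b-3)$ and $g(K_{b,b})=-2b^3$. Fix $s>0$. Almost all graphs on $\lfloor(1-s)n\rfloor$ nodes have $g=o(n^3)$. Add a disjoint clique on $o(n)$ nodes to make $g$ nonnegative and still $o(n^3)$. Writing $g/2$ greedily as a sum of cubes, add disjoint graphs $K_{b,b}$ on $O(g^{1/3})=o(n)$ nodes in total to reach $g=0$. Leave the remaining nodes isolated. Since $s$ is arbitrary, there are $2^{(1-o(1))N}$ graphs with $g=0$, and (i) holds.

Suppose \eqref{e:HN} fails for some graph. Perturb its adjacency matrix to a symmetric matrix $\Omega$ with all entries in $(0,1)$ that still violates the inequality. There is a positive probability vector $m$ for which $m_x(\Omega m)_x$ does not depend on $x$ (cf.\ Sinkhorn, 1964): normalize $(e^{s_x})$ at a minimizer of $\frac12\sum\Omega_{xy}e^{s_x+s_y}-\sum s_x$. The step graphon with masses $m$ and values $\Omega$ has $\hat f<0$. On the segment from it to the constant graphon $1$, $\hat g$ is a polynomial ending at the value $1$. A nearby point of the segment therefore has $\hat T>0$, and $T_*=\sup_W\hat T(W)>0$.

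Let $W$ have $\hat T(W)>0$ and edge density $e\ge\delta$. Shrink it onto a fraction $2^{-1/2}$ of the nodes and leave the rest isolated. The graphs in $f$ and $g$ have no isolated nodes, so this multiplies $\hat T$ by
\[
2^{-p-3}\Big(\frac{1-e/2}{1-e}\Big)^j\ge2 .
\]
Hence $\hat T\le T_*/2$ whenever the edge density is at least $\delta$. For large $n$, some graph on $n$ nodes has $\hat T\ge3T_*/4$. So the probability of edge density at least $\delta$ is at most $2^N\exp(-n^{2p+6+2j}T_*/4)\to0$, and (ii) holds. \done

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Baeumer, B. \& Kresin, C. (2026) Undecidability of stationarity for signed ReLU Hawkes processes. arXiv:2612.04766.
\item Baumgartner, B. (2008) Thermodynamic stability: a note on a footnote in Ruelle's book. Preprint.
\item Blondel, V. D., Bournez, O., Koiran, P. \& Tsitsiklis, J. N. (2001) The stability of saturated linear dynamical systems is undecidable. \emph{J. Comput. System Sci.}, 62, 442--462.
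\item Boutin, M. \& Kemper, G. (2004) On reconstructing $n$-point configurations from the distribution of distances or areas. \emph{Adv. Appl. Math.}, 32, 709--735.
\item Chatterjee, S. \& Diaconis, P. (2013) Estimating and understanding exponential random graph models. \emph{Ann. Statist.}, 41, 2428--2461.
\item Cubitt, T. S., P\'erez-Garc\'ia, D. \& Wolf, M. M. (2015) Undecidability of the spectral gap. \emph{Nature}, 528, 207--211.
\item Fisher, M. E. \& Ruelle, D. (1966) The stability of many-particle systems. \emph{J. Math. Phys.}, 7, 260--270.
\item Handcock, M. S. (2003) Assessing degeneracy in statistical models of social networks. Working Paper 39, CSSS, University of Washington.
\item Hatami, H. \& Norine, S. (2011) Undecidability of linear inequalities in graph homomorphism densities. \emph{J. Amer. Math. Soc.}, 24, 547--565.
\item Hochman, M. \& Meyerovitch, T. (2010) A characterization of the entropies of multidimensional shifts of finite type. \emph{Ann. of Math.}, 171, 2011--2038.
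\item Kaplan, A., Nordman, D. \& Vardeman, S. (2016) On the instability and degeneracy of deep learning models. arXiv:1612.01159.
\item Kelly, F. P. \& Ripley, B. D. (1976) A note on Strauss's model for clustering. \emph{Biometrika}, 63, 357--360.
\item Lenard, A. \& Sherman, S. (1970) Stable potentials II. \emph{Comm. Math. Phys.}, 17, 91--97.
\item Lov\'asz, L. (2012) \emph{Large Networks and Graph Limits}. American Mathematical Society.
\item Minsky, M. (1967) \emph{Computation: Finite and Infinite Machines}. Prentice-Hall.
\item M{\o}ller, J. \& Waagepetersen, R. P. (2004) \emph{Statistical Inference and Simulation for Spatial Point Processes}. Chapman \& Hall/CRC.
\item Motzkin, T. S. \& Straus, E. G. (1965) Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.}, 17, 533--540.
\item Murty, K. G. \& Kabadi, S. N. (1987) Some NP-complete problems in quadratic and nonlinear programming. \emph{Math. Program.}, 39, 117--129.
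\item Purcell, J., Li, Z. \& Cubitt, T. (2024) Chaitin phase transition. Preprint.
\item Ruelle, D. (1969) \emph{Statistical Mechanics: Rigorous Results}. Benjamin.
\item Ruelle, D. (1970) Superstable interactions in classical statistical mechanics. \emph{Comm. Math. Phys.}, 18, 127--159.
\item Salakhutdinov, R. \& Hinton, G. (2009) Deep Boltzmann machines. \emph{Proc. AISTATS}, 448--455.
\item Schweinberger, M. (2011) Instability, sensitivity, and degeneracy of discrete exponential families. \emph{J. Amer. Statist. Assoc.}, 106, 1361--1370.
\item Sinkhorn, R. (1964) A relationship between arbitrary positive matrices and doubly stochastic matrices. \emph{Ann. Math. Statist.}, 35, 876--879.
\item Strauss, D. J. (1975) A model for clustering. \emph{Biometrika}, 62, 467--475.
\item Tarski, A. (1951) \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press.
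\end{list}

\end{document}
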